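# A short proof that the density of the sample maximum cannot be estimated universally

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g_n$ be the density of the largest of $n$ independent observations with common density $f$. Beirlant and Devroye (1999) proved that for every sequence of estimates $f_n$ of $g_n$, some $f$ keeps the expected $L_1$ error at least $1/49$ for all $n$. We prove this by a short induction that uses no random choice of $f$ and no concentration inequality. The induction produces a scale mixture $f$ of centered normal densities, hence a unimodal and infinitely differentiable density, for which

$$\inf_n \mathbf E\left\{\int |f_n(x)-g_n(x)|\,dx\right\}\ge \frac1{15}.$$

The same construction gives lower bounds, again for all $n$, for the relative error in the tail and for the supremum norm.

*MSC:* primary 62G07; secondary 62G32

*Keywords:* Density estimation; Sample maximum; Lower bounds; Total variation; Normal scale mixtures

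## 1. Introduction and main result

Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) real random variables with density $f$ and distribution function $F$. Their maximum $Y_n$ has distribution function $F^n$ and density $g_n=nfF^{n-1}$. By an *estimate* we mean a real-valued Borel function $f_n(x)=f_n(x;X_1,\dots,X_n)$ of $x$ and the sample. It need not be nonnegative or integrable.

Estimates of $g_n$ are usually studied under assumptions on the tail of $F$; see, for example, Moriyama (2026). Without assumptions, even $f$ itself can be estimated in $L_1$ only at arbitrarily slow rates (Devroye, 1983, 1995; Birgé, 1986). For $g_n$, consistency is lost altogether.

**Theorem 1** (Beirlant and Devroye, 1999). *For every sequence of estimates $\{f_n\}$ there is a density $f$ such that $\mathbf E\int|f_n-g_n|\ge 1/49$ for all $n\ge1$.*

The difficulty is that one density must serve for all sample sizes. Following Devroye (1995), the original proof draws a piecewise constant density at random, with exponentially many random bits in the $k$th block of the line. It compares the error with a binomial sum over the cells missed by the sample, applies Hoeffding's inequality, and sums the exceptional probabilities over $n$. Smooth and unimodal versions are indicated in a remark.

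Among later results, Novak (2009, 2010) gave lower bounds for estimating $F^n$ in the supremum norm. Mossel and Ohannessian (2015) showed that every estimate of the missing mass fails in relative error, along a subsequence, for some distribution. We know of no second proof of Theorem 1. The purpose of this note is to give a short one, which also improves the constant and yields a smooth unimodal density directly.

**Main Theorem.** *For every sequence of estimates $\{f_n\}$ there is a positive, bounded, symmetric, unimodal and infinitely differentiable density $f$ such that*

$$\mathbf P\left\{\int|f_n(x)-g_n(x)|\,dx\ge\frac16\right\}\ge\frac25\qquad\text{for all } n\ge1.$$

*In particular,*

$$\inf_n\mathbf E\left\{\int|f_n(x)-g_n(x)|\,dx\right\}\ge\frac1{15}.$$

We take for $f$ a mixture whose weights are such that, with probability $1/2$, a sample of size $n$ comes entirely from the first $n$ components. On that event the estimate does not depend on the remaining components. We can therefore see how far to the right its mass extends, and then spread the remaining components well beyond that point. The constants are not optimized, and the construction gives no control over how heavy the tail of $f$ is.

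The ingredients have precedents. Placing a small mass far away, where the sample may miss it, goes back to Bahadur and Savage (1956). Generating the sample from component labels, and working on the event that a mass of order $1/n$ is missed, are devices used by Beirlant and Devroye (1999). Fixing the parameters one at a time is the classical gliding hump method. Mossel and Ohannessian (2015) use such an induction, comparing two coupled alternatives at each step. In our proof no alternatives are compared, because every sufficiently large scale will do, and step $n$ deals with sample size $n$, so that no subsequence is needed.

The construction also gives the other two theorems of Beirlant and Devroye. They stated the following one with the constant $1/49$.

**Second Theorem.** *For every sequence of estimates $\{\hat f_n\}$ of the underlying density there is a density $f$, with the shape and smoothness properties listed in the Main Theorem, such that*

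$$\inf_n\mathbf E\left\{\int\left|\frac{\hat f_n(x)}{f(x)}-1\right|dF^n(x)\right\}\ge\frac1{15}.$$

For the supremum norm, they bounded the limit superior of the expected error from below by $1/(2e^3)$, using a discrete distribution. Here the bound holds at every sample size.

**Third Theorem.** *For every sequence of estimates $\{F_n\}$ of $F^n$ there is a density $f$, with the shape and smoothness properties listed in the Main Theorem, such that*

$$\inf_n\mathbf E\left\{\sup_x|F_n(x)-F^n(x)|\right\}\ge\frac1{25}.$$

*This remains true when the supremum is restricted to integer $x$.*

## 2. Proofs

**Proof of the Main Theorem.** Let $T_n=T_n(X_1,\dots,X_n)$ be the smallest positive integer $t$ with

$$\int_t^\infty|f_n(x)|\,dx\le\frac1{30}.$$

If there is no such $t$, put $T_n=1$. In that case $f_n$ is not integrable, and its $L_1$ error is infinite.

Let $Z_1,Z_2,\dots$ be i.i.d. with the standard normal density $\varphi$. Independently of these, let $W_1,W_2,\dots$ be i.i.d. positive integer-valued labels with

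$$\mathbf P\{W_1\le k\}=2^{-1/k},\qquad k\ge1.$$

Then the event $A_n=\{W_1\le n,\dots,W_n\le n\}$ has probability exactly $1/2$. For constants $1=\sigma_1\le\sigma_2\le\cdots$ to be chosen, the variables $X_i=\sigma_{W_i}Z_i$ are i.i.d. with density

$$f(x)=\sum_{k=1}^\infty\mathbf P\{W_1=k\}\,\frac1{\sigma_k}\,\varphi\!\left(\frac x{\sigma_k}\right).$$

This density is positive, even, and decreasing on $[0,\infty)$. Since $\sigma_k\ge1$ and $\varphi$ and each of its derivatives are bounded, the series and all its termwise derivatives converge uniformly. So $f$ is also bounded and infinitely differentiable.

We choose the scales by induction. Suppose that $\sigma_1,\dots,\sigma_n$ are fixed. On $A_n$ the variables $X_1,\dots,X_n$, and hence $T_n$, are then defined, and no later choice changes them. As $T_n$ is finite, $\mathbf P(A_n\cap\{T_n\le t\})\to1/2$ when $t\to\infty$. Pick an integer $t_n\ge\sigma_n$ for which this probability is at least $2/5$, and set $\sigma_{n+1}=4t_n$. This defines $f$, and for every $n$,

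$$\mathbf P\{T_n\le t_n\}\ge\frac25. \tag{1}$$

If $A_n$ fails, there is a first index $I\le n$ with $W_I>n$. Then $\sigma_{W_I}\ge4t_n$, so $Z_I>1/4$ implies $Y_n>t_n$. Given the labels, $Z_I$ is standard normal. Since $\varphi\le1/\sqrt{2\pi}<2/5$, we get

$$\mathbf P\{Y_n>t_n\}\ge\frac12\,\mathbf P\left\{Z_1>\frac14\right\}\ge\frac12\left(\frac12-\frac14\cdot\frac25\right)=\frac15. \tag{2}$$

On the event $\{T_n\le t_n\}$, either the error is infinite or, by (2),

$$\int|f_n-g_n|\ \ge\ \int_{t_n}^\infty g_n-\int_{t_n}^\infty|f_n|\ \ge\ \frac15-\frac1{30}=\frac16.$$

By (1), this event has probability at least $2/5$. $\square$

The derivation of (1) and (2) used only that each $T_n$ is a finite measurable function of $X_1,\dots,X_n$. The other two theorems follow by changing $T_n$.

**Proof of the Second Theorem.** Let $T_n$ be the smallest positive integer $t$ with $n\int_t^\infty|\hat f_n|\le1/30$, or $T_n=1$ if there is none. Construct $f$ and $t_n$ as above. Since $f>0$, the error equals

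$$\int\bigl|n\hat f_nF^{n-1}-g_n\bigr|.$$

If no such $t$ exists, then $\int_0^\infty|\hat f_n|=\infty$, and the error is infinite because $F\ge1/2$ on $[0,\infty)$. Otherwise, on $\{T_n\le t_n\}$, inequality (2) shows that the error is at least

$$\int_{t_n}^\infty g_n-n\int_{t_n}^\infty|\hat f_n|\ge\frac16.$$

By (1), its expectation is at least $1/15$. $\square$

**Proof of the Third Theorem.** Let $T_n$ be the smallest positive integer $t$ such that $F_n(s)\ge9/10$ for all integers $s\ge t$, or $T_n=1$ if there is none. Construct $f$ and $t_n$ as above.

If no such $t$ exists, then $F_n(s)<9/10$ for arbitrarily large integers $s$. As $F^n(s)\to1$ when $s\to\infty$, the supremum of $|F_n-F^n|$ over the integers is at least $1/10$. Otherwise, on $\{T_n\le t_n\}$, inequality (2) gives

$$F_n(t_n)-F^n(t_n)\ge\frac9{10}-\frac45=\frac1{10}.$$

By (1), the expected supremum is at least $1/25$. $\square$
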